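# IDENTIFICATION BY ORTHOGONAL SERIES WHEN THE OUTPUT IS ONLY ERGODIC

Claude

*Autonomous unpublished manuscript*

The regression of a system's output on its input is estimated from a stationary ergodic record. The input distribution is known, the output has a finite second moment, and all further restrictions on dependence concern the input alone. Suppose that the input is independent, or absolutely regular with an arbitrary rate, or has a conditional density given its past. Then a stabilized series model with $N\to\infty$ terms, $N/n\to0$, converges in the mean and almost surely, in every complete orthonormal system. For independent uniform inputs and the trigonometric system, the classical model converges for all such outputs exactly when, in addition, $N\ln N=O(n)$. Slowly growing series are consistent for a wider class of inputs, and an input close to this class is given for which no procedure is consistent for all outputs.

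## 1. Introduction

Greblicki [7] proved that the orthogonal series model of a memoryless system converges in the mean when $EY^2<\infty$, $N\to\infty$ and $N/n\to0$. His theorem requires independent observations, a known input density bounded away from zero, and a jointly bounded orthonormal system. The independent case is now well understood, see Stone [16], Györfi et al. [10] and Belloni et al. [2].

For dependent observations, the results known to us restrict the output or the regression. Greblicki and Pawlak [8] treat systems of a prescribed block structure. Chen and Christensen [5] assume mixing rates and martingale difference errors. Steinwart, Hush and Scovel [15] need either mixing rates for the input-output pairs or a tuning sequence which depends on their unknown law. Delecroix and Rosa [6], in the line of Györfi [9], impose regularity on conditional laws given the observed past. Yakowitz et al. [18] and Morvai, Kulkarni and Nobel [13] use a known bound on the Lipschitz constant or on the variation of the regression. Blanchard and Jaillet [3] admit adversarial outputs, but they bound the regret of sequential prediction and do not estimate the regression. Some restriction is unavoidable: Nobel [14], following Adams and Nobel [1], showed that no procedure is consistent for all ergodic records.

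We show that the whole restriction can be placed on the input, which is the signal the experimenter controls. No stability, fading memory or causality is required of the system. Theorem 1 obtains the conclusion of [7], together with almost sure convergence, under the same conditions on $EY^2$ and $N$. It needs neither independence nor bounds on the density and the orthonormal functions. It uses a slightly modified model, and Theorem 2 shows that some modification is necessary. Theorems 3 and 4 concern more general inputs.

The main tool is Lemma 2. Its nearly orthogonal layers are adapted from the proof of the return times theorem by Bourgain, Furstenberg, Katznelson and Ornstein [4]. The random rounding in Lemma 3 is a form of Maurey's empirical method. The stagewise deception of a procedure in Theorem 4 follows the idea of [1], [14].

## 2. Statement of the problem

The input $\{X_j\}$, $j\in\mathbb Z$, is a stationary ergodic sequence in a Borel set $\mathfrak X\subset\mathbb R^k$. The distribution $\nu$ of $X=X_0$ is known. A real sequence $\{Y_j\}$ will be called an *admissible output* if $\{(X_j,Y_j)\}$ is stationary and ergodic and $EY^2<\infty$, where $Y=Y_0$.

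Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\nu)$. The quality index $R(\Phi)=E(Y-\Phi(X))^2$ of a memoryless model satisfies

$$R(\Phi)=R(\Phi_0)+\|\Phi-\Phi_0\|^2,\qquad \Phi_0(x)=E\{Y\mid X=x\}. \tag{1}$$

We wish to recover $\Phi_0$ from $(X_1,Y_1),\dots,(X_n,Y_n)$. We write $\nu_n$ for the empirical distribution of $X_1,\dots,X_n$, and $\nu(g)$, $\nu_n(g)$ for integrals.

Two conditions on the input will be used. Consider the joint law of the past $(X_j,\ j\le -r)$ and the block $(X_1,\dots,X_b)$. Let $\sigma(b,r)$ be the mass of its singular part with respect to the product of its two marginals. The first condition is

$$\inf_{r\ge0}\sigma(b,r)=0\quad\text{for every } b. \tag{2}$$

The second is

$$\lim_{n\to\infty}\ \sup_A E|\nu_n(A)-\nu(A)|=0, \tag{3}$$

where $A$ runs over the Borel sets. By Lemma 1 below, (2) implies (3). Examples are listed in Section 4.

## 3. Identification procedures

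Let $\psi_1,\psi_2,\dots$ be any complete orthonormal system of $L_2(\nu)$, and let $V_N$ be the span of its first $N$ functions. For $N=N(n)$ put $\psi=(\psi_1,\dots,\psi_N)^T$ and

$$\hat b_n=n^{-1}\sum_{j=1}^nY_j\psi(X_j),\qquad \Gamma_n=n^{-1}\sum_{j=1}^n\psi(X_j)\psi(X_j)^T .$$

The classical model is

$$\bar\Phi_n(x)=\psi(x)^T\hat b_n , \tag{4}$$

and the stabilized model is

$$\hat\Phi_n(x)=2\,\psi(x)^T(I+\Gamma_n)^{-1}\hat b_n . \tag{5}$$

The latter is twice the ridge estimate with parameter one.

Suppose that $\nu$ has a density $f>0$ with respect to a measure $\mu$, and that $\{\varphi_i\}$ is a complete orthonormal system of $L_2(\mu)$. With $\psi_i=\varphi_if^{-1/2}$, (4) is the model of [7, Theorem 2]. If $f\ge\alpha>0$, convergence in $L_2(\nu)$ implies convergence in $L_2(\mu)$. The model of [7, Theorem 1] is then $f^{1/2}$ times (4), computed for the admissible output $Y_jf^{-1/2}(X_j)$.

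**Theorem 1.** *Let the input satisfy (2), and let*

$$N(n)\to\infty,\qquad N(n)/n\to0. \tag{6}$$

*Then, for every complete orthonormal system and every admissible output,*

$$E\|\hat\Phi_n-\Phi_0\|^2\to0\quad\text{and}\quad\|\hat\Phi_n-\Phi_0\|\to0\ \text{ a.s.} \tag{7}$$

The proof rests on three lemmas. The first concerns the input only.

**Lemma 1.** *Let (2) hold and let $b$ be fixed. Let $\mathcal G_n$ be finite families of Borel functions on $\mathfrak X^b$, bounded by 1, with $\ln|\mathcal G_n|=o(n)$. Put $G_t=G(X_{t+1},\dots,X_{t+b})$. Then*

$$\max_{G\in\mathcal G_n}\Big|n^{-1}\sum_{t=0}^{n-1}G_t-EG_0\Big|\to0\quad\text{a.s.}$$

*Proof.* Fix $r$, and put $m=b+r$ and $G_t'=E\{G_t\mid X_j,\ j\le t-r\}$. Along each residue class modulo $m$, the variables $G_t-G'_t$ are martingale differences bounded by 2. Azuma's inequality gives

$$P\Big\{\Big|\sum_{t=0}^{n-1}(G_t-G'_t)\Big|>n\eta\Big\}\le2m\exp(-n\eta^2/8m^2).$$

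By the Borel–Cantelli lemma, $n^{-1}\sum_t(G_t-G'_t)\to0$ a.s., uniformly over $\mathcal G_n$.

Let $P_b$ be the law of a block. Let $p$ be the density of the absolutely continuous part in the definition of $\sigma=\sigma(b,r)$. Substituting the past up to time $t-r$ for its first argument gives a stationary ergodic sequence $p_t$ in the unit ball of $L_1(P_b)$. The conditional law of the block dominates $p_t\,dP_b$, so

$$\Big|G'_t-\int Gp_t\,dP_b\Big|\le1-\int p_t\,dP_b .$$

Averages of an integrable stationary ergodic sequence in a separable Banach space converge a.s. in norm to its mean (Mourier's theorem, see [12]). Thus $\bar p_n=n^{-1}\sum_{t<n}p_t$ converges in $L_1(P_b)$ to $Ep_0$, which is at most 1 and has integral $1-\sigma$. For all $G\in\mathcal G_n$,

$$\Big|n^{-1}\sum_{t<n}G'_t-EG_0\Big|\le1-\int\bar p_n\,dP_b+\int|\bar p_n-1|\,dP_b\to2\sigma .$$

By (2), $\sigma$ can be made arbitrarily small. ∎

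The next lemma passes from the input to an arbitrary bounded output. Let $H_1\subset H_2\subset\dots$ be finite families of indicator functions on $\mathfrak X$, containing the constant 1. Let $\mathfrak A_r$ be the finite field generated by $H_r$, with $\mathfrak A_0$ trivial. Put

$$h^{[r]}=h-\nu(h\mid\mathfrak A_r),$$

taking the conditional mean to be zero on null atoms. For an indicator $h$ we have $|h^{[r]}|\le1$. For a function $v$ and $a\le b$, define

$$F_{r,a,b}(v,t)=\max_{a\le L\le b}\ \max_{h\in H_L}\Big|L^{-1}\sum_{j=t+1}^{t+L}v(X_j)h^{[r]}(X_j)\Big| .$$

We call $\{H_n\}$ *regular* if

$$\omega(a):=\sup_{|g|\le1}E\sup_{L\ge a}\max_{h\in H_L}|\nu_L(gh)-\nu(gh)|\to0\quad(a\to\infty) \tag{8}$$

and, for all $r,s$ and $a\le b$,

$$\max_{h\in H_n}\Big|n^{-1}\sum_{t=0}^{n-1}F_{r,a,b}(h^{[s]},t)-EF_{r,a,b}(h^{[s]},0)\Big|\to0\quad\text{a.s.} \tag{9}$$

Neither requirement involves the output.

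**Lemma 2.** *If $\{H_n\}$ is regular, then every admissible output with $|Z_j|\le1$ satisfies*

$$\max_{h\in H_n}\Big|n^{-1}\sum_{j=1}^nZ_jh(X_j)-E\{Zh(X)\}\Big|\to0\quad\text{a.s.}$$

*Proof.* Put $g(x)=E\{Z\mid X=x\}$ and $\varepsilon_j=Z_j-g(X_j)$, so that $|\varepsilon_j|\le2$. By (8), $\max_{h\in H_n}|\nu_n(gh)-\nu(gh)|\to0$ a.s. It remains to show that

$$D=\limsup_{n\to\infty}\max_{h\in H_n}\Big|n^{-1}\sum_{j=1}^n\varepsilon_jh(X_j)\Big|$$

vanishes. This variable is shift invariant, hence a.s. constant. Suppose that $D=2d>0$.

We first make two observations. For each atom $A$ of $\mathfrak A_r$, the averages of $\varepsilon_j1_A(X_j)$ tend to zero. Hence $D$ does not change when $h$ is replaced by $h^{[r]}$ with $r$ fixed.

Next, let $r\le b\le s$, and let $v=\pm h_1^{[s]}$ for some indicator $h_1$. For $h\in H_b$ the function $h^{[r]}$ is $\mathfrak A_s$-measurable, so $\nu(vh^{[r]})=0$. Moreover, $h^{[r]}$ is $h$ minus a combination of the indicators of the atoms of $\mathfrak A_r$, with coefficients in $[0,1]$. If there are $m_r$ atoms, (8) gives

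$$EF_{r,a,b}(v,0)\le(1+m_r)\,\omega(a). \tag{10}$$

*Choice of scales.* Fix an integer $J$ and $\eta\in(0,1)$. We choose $0=b_0<a_1\le b_1<\dots<a_J\le b_J$ recursively, and write $F_i=F_{b_{i-1},a_i,b_i}$. Given $b_{i-1}$, take $a_i>b_{i-1}/\eta$ such that $(1+m_{b_{i-1}})\omega(a_i)\le\eta$.

Call a time $t$ *$i$-good* if there exist $L\in[a_i,b_i]$ and $u=\pm h^{[b_{i-1}]}$, $h\in H_L$, such that

$$L^{-1}\sum_{j=t+1}^{t+L}\varepsilon_ju(X_j)\ge d, \tag{11}$$

$$L^{-1}\sum_{j=t}^{t+L-1}F_l(u,j)\le2\eta\quad\text{for all } l<i. \tag{12}$$

By the first observation, (11) can a.s. be satisfied for infinitely many $L$. By (9) and (10), a.s. (12) holds for all large $L$ and all such $u$. We can therefore take $b_i$ so large that the time 0 is $i$-good with probability greater than $1-\eta$.

By the ergodic theorem, there exist an integer $T\ge b_J/\eta$ and a realization in which, for each $i$, at most $\eta T$ of the times $0,\dots,T-1$ fail to be $i$-good. We fix both.

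*Construction of layers.* For $i=J,J-1,\dots,1$, in this order, we construct the $i$th layer. It is a family of disjoint integer intervals in $(0,T]$, each carrying a function. Call $t$ *usable* for layer $i$ if

- $t$ is $i$-good and $t\le T-b_i$;
- for every $l>i$, the interval $(t,t+b_i]$ lies in one interval of layer $l$, and the function $v$ carried by that interval satisfies $F_i(v,t)\le\sqrt\eta$.

Start at $t=0$. If $t$ is usable, include an interval $(t,t+L]$ with a function $u$ satisfying (11) and (12), and move to $t+L$. Otherwise leave the point $t+1$ uncovered and move to $t+1$. Stop at $T$.

Let $\theta_iT$ be the number of uncovered points. It does not exceed the number of unusable times in $[0,T)$. At most $2\eta T$ times violate the first requirement. Fix $l>i$. There are $\theta_lT$ times $t$ for which $t+1$ is not covered by layer $l$. Now consider the $L$ times for which $t+1$ lies in a given interval of layer $l$, of length $L$. At most $b_i\le\eta L$ of them are too close to its right end, and by (12) at most $2\sqrt\eta\,L$ of them have $F_i(v,t)>\sqrt\eta$. Hence

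$$\theta_i\le2\eta+\sum_{l>i}(\theta_l+\eta+2\sqrt\eta).$$

Consequently $\theta_i\le C_J\sqrt\eta$, where $C_J$ depends only on $J$.

*The contradiction.* Put $w^i_j=u(X_j)$ if $j$ lies in an interval of layer $i$ carrying $u$, and $w_j^i=0$ otherwise. Then $|w^i_j|\le1$, and (11) gives

$$T^{-1}\sum_{j=1}^T\varepsilon_jw^i_j\ge d(1-C_J\sqrt\eta).$$

For $i<l$, summing over the intervals of layer $i$ and using the second requirement, we get

$$\Big|T^{-1}\sum_{j=1}^Tw^i_jw^l_j\Big|\le\sqrt\eta .$$

Schwarz's inequality, applied to $\varepsilon$ and $w^1+\dots+w^J$, now yields

$$Jd(1-C_J\sqrt\eta)\le2(J+J^2\sqrt\eta)^{1/2}.$$

Letting $\eta\to0$ gives $d\le2J^{-1/2}$ for every $J$, which is impossible. ∎

The third lemma passes from indicators to series. For an admissible output $\{Z_j\}$, put

$$\Delta_n(Z)=\sup\Big\{\Big|n^{-1}\sum_{j=1}^nZ_jh(X_j)-E\{Zh(X)\}\Big|:\ h\in V_{N(n)},\ \nu(h^2)+\nu_n(h^2)\le1\Big\}.$$

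**Lemma 3.** *For integers $q,N\ge1$ there are finite families $\mathcal H_{q,N}$ of indicators, containing 1 and increasing in $N$, with $\ln|\mathcal H_{q,N}|\le C_qN$ and with the following property. Suppose that $M(n)$ is nondecreasing, $N(n)\le M(n)$, and $\{\mathcal H_{q,M(n)}\}$ is regular for every $q$. Then $\Delta_n(Z)\to0$ a.s. for every admissible output.*

*Proof.* Let $[h]_q$ denote $h$ clipped to $[-q,q]$. Put

$$\rho=q^{-1}N^{-1/2},\qquad \kappa_N=\min\Big\{2q,\ \rho\Big(\sum_{i\le N}\psi_i^2\Big)^{1/2}\Big\}.$$

Then $\nu(\kappa_N)\le1/q$. Let $W_{q,N}$ consist of $\kappa_N$ and all functions $[h_0]_q$, where $h_0=\rho\sum_{i\le N}z_i\psi_i$, the $z_i$ are integers and $\|h_0\|\le2$. Such integer vectors satisfy $\sum|z_i|\le2qN$, so their number is at most

$$e^{2qN}\Big(\sum_{z\in\mathbb Z}e^{-|z|}\Big)^N\le(3e^{2q})^N.$$

Let $\mathcal H_{q,N}$ consist of 1 and the indicators of the sets $\{w\ge i/q\}$, where $i$ is an integer, $|i|\le2q^2$, $w\in W_{q,N'}$ and $N'\le N$. The bound on its size follows.

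First let $|Z|\le1$, and write $N=N(n)$. Every $w\in W_{q,N}$ is uniformly within $1/q$ of

$$-2q+q^{-1}\sum_{-2q^2<i\le2q^2}1\{w\ge i/q\}.$$

Hence, by Lemma 2,

$$\limsup_{n\to\infty}\max_{w\in W_{q,N}}\Big|n^{-1}\sum_{j=1}^nZ_jw(X_j)-E\{Zw(X)\}\Big|\le2/q\quad\text{a.s.} \tag{13}$$

Taking $Z\equiv1$ shows that $\limsup\nu_n(\kappa_N)\le3/q$ a.s.

Fix the sample and a function $h$ from the definition of $\Delta_n$. Round its coefficients at random, independently and without bias, to adjacent multiples of $\rho$. The result $h_0$ satisfies $\|h_0\|\le1+\rho\sqrt N\le2$. At every point $x$ it has mean $h(x)$ and variance at most $\rho^2\sum_{i\le N}\psi_i^2(x)$. The mean of $|[h]_q-[h_0]_q|$ is therefore at most $\kappa_N$ at every point. Also $|h-[h]_q|\le h^2/q$. Thus some $w\in W_{q,N}$ satisfies

$$(\nu+\nu_n)(|h-w|)\le2/q+\nu_n(\kappa_N).$$

With (13), this gives $\limsup\Delta_n(Z)\le7/q$ a.s. Since $q$ is arbitrary, the assertion holds for bounded outputs.

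In general, let $Z'=[Z]_B$. Schwarz's inequality and the ergodic theorem give

$$\limsup_{n\to\infty}\Delta_n(Z)\le2\big(E(Z-Z')^2\big)^{1/2}\quad\text{a.s.},$$

and we let $B\to\infty$. ∎

*Proof of Theorem 1.* We first check that, under (2), every increasing sequence $\{H_n\}$ as above with $\ln|H_n|=o(n)$ is regular. Property (9) is a case of Lemma 1. If (8) failed, there would be $c>0$, disjoint finite intervals $I_i$ tending to infinity, and functions $|g_i|\le1$ such that

$$E\max_{L\in I_i}\max_{h\in H_L}|\nu_L(g_ih)-\nu(g_ih)|\ge c\quad\text{for all } i.$$

Take $\mathcal G_n=g_iH_n$ for $n\in I_i$, and $\mathcal G_n=\{1\}$ for other $n$. Lemma 1 and bounded convergence then give a contradiction.

Since $M(n)=\max_{m\le n}N(m)=o(n)$, Lemma 3 shows that $\Delta_n(Z)\to0$ a.s. for every admissible output.

Definition (5) means that

$$(\nu+\nu_n)(\hat\Phi_nh)=2n^{-1}\sum_{j=1}^nY_jh(X_j),\qquad h\in V_{N(n)}. \tag{14}$$

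Fix a finite combination $g$ of the $\psi_i$, and put $Z_j=2Y_j-g(X_j)$. For large $n$ we have $g\in V_{N(n)}$, and (14) gives

$$(\nu+\nu_n)\big((\hat\Phi_n-g)h\big)=n^{-1}\sum_{j=1}^nZ_jh(X_j)-E\{Zh(X)\}+2\langle\Phi_0-g,h\rangle .$$

Substituting $h=\hat\Phi_n-g$ in this identity between linear functionals, we obtain

$$\|\hat\Phi_n-g\|\le\Delta_n(Z)+2\|\Phi_0-g\|.$$

Hence $\limsup\|\hat\Phi_n-\Phi_0\|\le3\|\Phi_0-g\|$ a.s. Completeness of the system now gives almost sure convergence.

Finally, (14) with $h=\hat\Phi_n$ and the inequality $2yh\le y^2+h^2$ give

$$\|\hat\Phi_n\|^2\le n^{-1}\sum_{j=1}^nY_j^2 .$$

The right side is uniformly integrable, so convergence in the mean follows. ∎

From (1) we obtain

**Corollary.** *Under the assumptions of Theorem 1, $R(\hat\Phi_n)\to R(\Phi_0)$ a.s. and $ER(\hat\Phi_n)\to R(\Phi_0)$.*

For the classical model, condition (6) has to be strengthened by one logarithm.

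**Theorem 2.** *Let the inputs be independent and let (6) hold.*

*(a) Suppose that $\sum_{i\le N}\psi_i^2(x)\le cN$ for all $x$ and $N$, and that*

$$N(n)\ln N(n)=O(n). \tag{15}$$

*Then $\|\bar\Phi_n-\Phi_0\|\to0$ a.s. for every admissible output.*

*(b) Let $\nu$ be uniform on $[0,1]$, and let $\{\psi_i\}$ be the trigonometric system in its usual order. If (15) fails, there is an admissible output for which $\|\bar\Phi_n\|$ is not bounded in probability.*

*Proof.* (a) Let $\Pi_N$ be the projection onto $V_N$, and let $\lambda_n$ be the largest eigenvalue of $\Gamma_n$. By the definition of $\Delta_n$,

$$\|\bar\Phi_n-\Pi_{N(n)}\Phi_0\|\le(1+\lambda_n)^{1/2}\Delta_n(Y). \tag{16}$$

We know that $\Delta_n(Y)\to0$ a.s. The matrix Chernoff inequality [17] states the following. If independent positive semidefinite $N\times N$ matrices have norms at most $B$ and their sum has mean $I$, then the norm of the sum exceeds $t\ge e$ with probability at most $N(e/t)^{t/B}$. Here $B=cN/n$, and (15) implies $n/N\ge c'\ln n$ for large $n$, with $c'>0$. For a large fixed $t$ the probabilities $P\{\lambda_n>t\}$ are therefore summable. Thus $\lambda_n$ is a.s. bounded, and (16) proves (a).

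(b) Let $\Omega$ be the product of the space of input sequences and the dyadic adding machine, and let $S$ be the product transformation. It is ergodic, because the input shift is mixing. Every $Y\in L_2(\Omega)$ defines an admissible output $Y_j=Y\circ S^j$. For every power of two $\ell$, the adding machine provides a stationary partition of $\mathbb Z$ into blocks of length $\ell$, independent of the input.

The maps $Y\mapsto\bar\Phi_n$ are linear, and continuous for convergence in probability. Suppose that $\|\bar\Phi_n\|$ is bounded in probability for each $Y$. The Banach–Steinhaus theorem then gives a constant $K$ such that

$$P\{\|\bar\Phi_n\|^2>K\,EY^2\}\le1/2\quad\text{for all } n \text{ and } Y. \tag{17}$$

Restrict $n$ to a subsequence on which $m=n/N=o(\ln N)$. By (6), $m\to\infty$. Fix $Q\ge1$, put $r=\lceil Qm\rceil$, and take a power of two $\ell\in(n/4,n/2]$. Divide $[0,1]$ into $N$ equal cells. Call a cell *crowded* in a block if it receives at least $r$ inputs of that block. Put $Y_j=1$ if $X_j$ is one of the first $r$ inputs of its block to fall in its cell and this cell is crowded, and $Y_j=0$ otherwise.

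The times $1,\dots,n$ contain a complete block. Let $U$ be the number of crowded cells in the first such block. Then

$$EY^2=r\,EU/\ell\le4r\,EU/n.$$

For large $n$,

$$EU\ge N\binom{\ell}{r}N^{-r}(1-1/N)^\ell\ge N(8Q)^{-2Qm}e^{-m}\to\infty .$$

Multinomial counts are negatively associated [11], so the events that two different cells are crowded have nonpositive covariance. Hence $\operatorname{var}U\le EU$, and $U/EU\to1$ in probability.

Let $\mathcal K$ be Fejér's kernel of degree $\lfloor(N-1)/2\rfloor$. It is nonnegative and has integral 1. On $[-1/N,1/N]$ it is at least $c_0N$, with an absolute constant $c_0>0$. Since $\mathcal K*\bar\Phi_n=n^{-1}\sum_jY_j\mathcal K(\cdot-X_j)$,

$$\|\bar\Phi_n\|^2\ge\|\mathcal K*\bar\Phi_n\|^2\ge\frac UN\Big(\frac{c_0Nr}{n}\Big)^2\ge\frac{c_0^2Q}{4}\,\frac U{EU}\,EY^2 .$$

For $Q>8K/c_0^2$ and large $n$, this contradicts (17). ∎

If the number of terms may be matched to the input, the weaker condition (3) suffices.

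**Theorem 3.** *Let the input satisfy (3). There is a sequence $M(n)\to\infty$, depending only on the law of the input sequence and on the orthonormal system, with the following property. If $N(n)\to\infty$ and $N(n)\le M(n)$, then for every admissible output (7) holds and $\|\bar\Phi_n-\Phi_0\|\to0$ a.s.*

*Proof.* We first show that

$$\gamma(a):=\sup_{|g|\le1}E\sup_{L\ge a}|\nu_L(g)-\nu(g)|\to0 .$$

Fix $m$ and put $G_t=|m^{-1}\sum_{j=t+1}^{t+m}g(X_j)-\nu(g)|$. Then

$$|\nu_L(g)-\nu(g)|\le L^{-1}\sum_{t=0}^{L-1}G_t+2m/L.$$

By the maximal ergodic inequality in $L_2$, the expected supremum over $L\ge a$ is at most $2(EG_0^2)^{1/2}+2m/a$. Integration over the level sets of $g$ gives

$$EG_0^2\le2EG_0\le4\sup_AE|\nu_m(A)-\nu(A)|.$$

Let $a\to\infty$ and then $m\to\infty$. The claim follows from (3).

When $H_L=\mathcal H_{q,M(L)}$, the function $F_{r,a,b}(h^{[s]},0)$ is determined by $h$ and a finite list of integers, namely $q,r,a,b,s$ and the values $M(L)$ for $L\le\max(r,b,s)$. Enumerate all possible lists in advance. Let $\mathcal F_N$ be the finite set of functions obtained from the first $N$ lists with $h\in\mathcal H_{q,N}$.

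Choose $n_1<n_2<\dots$ so that

$$|\mathcal H_{q,N}|\,\gamma(n_N)\le2^{-N}\quad\text{for } q\le N, \tag{18}$$

and so that, with probability at least $1-2^{-N}$, the following holds for all $n\ge n_N$:

- the average of $n$ successive shifts of each function in $\mathcal F_N$ is within $1/N$ of its mean;
- the empirical Gram matrix of $\psi_1,\dots,\psi_N$ has norm at most 2.

The ergodic theorem makes this possible. Put $M(n)=N$ for $n_N\le n<n_{N+1}$, and $M(n)=1$ for $n<n_1$.

Fix $q$ and let $H_n=\mathcal H_{q,M(n)}$. By (18), $\omega(n_K)\le\sum_{N\ge K}2^{-N}$ for $K\ge q$, which gives (8). The Borel–Cantelli lemma gives (9), and also $\limsup\lambda_n\le2$ a.s. Lemma 3 now yields $\Delta_n(Z)\to0$ a.s. for every admissible output. The proof of Theorem 1 from (14) onwards gives (7), and (16) gives the assertion about $\bar\Phi_n$. ∎

## 4. Examples

Theorems 1 and 3 admit unbounded orthonormal systems. Among them are the Legendre and Haar systems for a uniform input, and the Hermite polynomials for a Gaussian input.

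Condition (2) holds in the following cases.

- The input is absolutely regular ($\beta$-mixing), however slowly. Indeed, the singular mass does not exceed the total variation distance from the product law. This includes independent inputs.
- The conditional law of $X_1$ given the past inputs is a.s. absolutely continuous with respect to a fixed $\sigma$-finite measure. Every block then has a conditional density, which vanishes almost everywhere on the set where its marginal density vanishes. Hence $\sigma(b,0)=0$. This includes all ergodic inputs with countably many values. It also includes the scalar linear processes $X_j=\zeta_j+\sum_{i\ge1}c_i\zeta_{j-i}$ with $\sum c_i^2<\infty$, where the $\zeta_j$ are i.i.d., centred, square integrable and have a density.

Condition (3) holds for every strongly mixing input, with no assumption on the rate, and for every pairwise independent input. It suffices to bound the variance of $\nu_n(A)$ by the sum of covariances.

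As for systems, let the inputs be independent, and let $\{z_j\}$ be any stationary ergodic noise independent of them. Then

$$Y_j=\Psi\big((X_{j+i})_{i\in\mathbb Z},\,(z_{j+i})_{i\in\mathbb Z}\big)$$

is admissible for every measurable $\Psi$ with $EY^2<\infty$. Thus Theorem 1 covers Hammerstein, Wiener and Volterra systems whenever their stationary output is square integrable.

The last example shows that the limit zero in (3) cannot be replaced by any positive bound. The input in it is one fixed process, whose whole law the procedure may know.

**Theorem 4.** *For every $\delta\in(0,1)$ there is a stationary ergodic input, uniformly distributed on $[0,1]$, such that*

$$\sup_AE|\nu_n(A)-\nu(A)|\le(\delta+n^{-1/2})/2\quad\text{for all } n,$$

*but no sequence of estimates $\tilde\Phi_n$ satisfies $\|\tilde\Phi_n-\Phi_0\|\to0$ in probability for all admissible outputs with values $\pm1$.*

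*Proof.* Let $\tau$ run over the nonempty finite words of positive integers. Let $\{\xi^\tau_j\}$ be a stationary symmetric Markov chain on $\{-1,1\}$ which changes sign with probability $2^{-m}$, where $m$ is the last letter of $\tau$. Let $\{e^\tau_j\}$ be independent signs with mean $\delta$. Take all these sequences independent, and call their collection the base process. It is mixing in the sense of ergodic theory. Put

$$u^\tau_j=\prod_{\tau'}\xi_j^{\tau'},\qquad X_j=(u^\tau_je^\tau_j)_\tau ,$$

where the product is over the nonempty initial segments of $\tau$, including $\tau$ itself.

For fixed $j$, the $u_j^\tau$ are independent fair signs, and so are the coordinates of $X_j$. Reading these coordinates as binary digits, we regard $X_j$ as uniform on $[0,1]$. Given the chains, the $X_j$ are independent. Conditioning on the chains multiplies each Walsh coefficient of degree $i$ of a function of $X_j$ by $\delta^i$. Hence $\operatorname{var}\nu_n(A)\le1/(4n)+\delta^2/4$, which proves the first assertion.

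Suppose that $\tilde\Phi_n$ is consistent for all admissible outputs with values $\pm1$. The outputs $\pm u^\tau_j$ are admissible. Their regressions are $\pm\delta x^\tau$, where $x^\tau$ is the $\tau$th coordinate of $x$, and these have norm $\delta$.

Start with the word $\tau_1=(1)$. Given $\tau_i$, choose $n_i>n_{i-1}$ so that, for each of the two outputs $\pm u^{\tau_i}$,

$$P\{\|\tilde\Phi_{n_i}\|\ge\delta/2\}\ge0.9 .$$

Obtain $\tau_{i+1}$ by appending a letter $m_{i+1}$ with $n_i2^{-m_{i+1}}\le2^{-i}/10$.

In the product $c_j=\prod_i\xi^{\tau_i}_{j-1}\xi^{\tau_i}_j$, a.s. only finitely many factors equal $-1$. Let $Y_0$ be a fair sign independent of the base process, and define the other outputs by $Y_j=c_jY_{j-1}$. Each $Y_j$ is again a fair sign independent of the base process. Hence the joint process is stationary and $\Phi_0=0$.

To check ergodicity, write a square integrable function of the joint process as $B'+Y_0B$, where $B'$ and $B$ are functions of the base process. If it is invariant under the shift $S$, then so are both terms, and $B'$ is constant. We claim that

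$$E\{Y_0B\cdot Y_n(B\circ S^n)\}\to0$$

for every square integrable $B$. By approximation, it suffices to consider $B$ depending on finitely many of the base sequences. Some chain $\xi^{\tau_i}$ is not among them. It contributes to $Y_0Y_n$ the independent factor $\xi_0^{\tau_i}\xi_n^{\tau_i}$, whose mean tends to zero. This proves the claim. An invariant $Y_0B$ must therefore vanish, so the output is admissible.

With probability at least $0.9$, none of the chains $\xi^{\tau_l}$, $l>i$, changes sign during the times $1,\dots,n_i$. On this event $(Y_1,\dots,Y_{n_i})$ coincides with one of the two outputs $\pm u^{\tau_i}$. Thus, for the output $Y$,

$$P\{\|\tilde\Phi_{n_i}\|\ge\delta/2\}\ge0.7\quad\text{for all } i,$$

although $\Phi_0=0$. This contradicts consistency. ∎

## 5. Final remarks

The failure in Theorem 2(b) requires an output which anticipates the input. Suppose instead that $X_j$ is independent of all earlier pairs and that $\sum_{i\le N}\psi_i^2\le cN$. Then the martingale method of [9] already applies to the classical model under (6). The martingale part of $\bar\Phi_n$ has mean square norm at most $cN\,EY^2/n$, and the remainder is the projection of an ergodic average in $L_2(\nu)$. Lemma 2 replaces this argument when nothing is known about the joint past.

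As in [7], we have assumed that $\nu$ is known. For bounded outputs this can be avoided. Take nested finite partitions with $o(n)$ cells which together generate the Borel sets. Estimate $\Phi_0$ in each cell by the mean of the outputs observed there, or by zero if the cell is empty. If $|Y|\le1$, the $L_1(\nu)$ distance between this estimate and the cell averages of $\Phi_0$ is at most

$$\sum_A\Big|n^{-1}\sum_{j=1}^nY_j1_A(X_j)-E\{Y1_A(X)\}\Big|+\sum_A|\nu_n(A)-\nu(A)|,$$

where $A$ runs over the cells. Under (2), the indicators of unions of cells form a regular sequence, so both sums tend to zero a.s. by Lemma 2. Since the estimate is bounded, it converges to $\Phi_0$ in $L_2(\nu)$ a.s.

Our theorems give no rate of convergence. Theorem 4 shows that (3) cannot be relaxed to a small positive bound, but it does not assert that (3) is necessary for each individual input.
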